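# Secant-like methods near the solvability threshold, in maximum norms and in uniformly convex norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secant-like methods for an equation whose divided difference has center-Lipschitz constant $M$ and Lipschitz constant $K=(1+\varepsilon)M$ in its first argument. A Kantorovich number $h$, formed with $M$ alone, guarantees solvability when $h\le1$. The majorizing sequences of Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán require $1-h\ge\varepsilon/(16(1+\varepsilon))$. In real spaces with the maximum norm we prove, under the same Lipschitz conditions, a theorem that contains theirs and reduces this margin to $\exp(7-\varepsilon^{-1/2})$. The order $\varepsilon^{-1/2}$ of the exponent is optimal over these spaces for every method strictly between the secant method and Newton's method. In uniformly convex spaces of power type, such as $L^p$ with $1<p<\infty$, no margin is needed if $\varepsilon$ is small and the Lipschitz condition holds in both arguments.

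## 1. Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces, $\mathcal D\subseteq\mathcal X$ an open convex set, and $F:\mathcal D\to\mathcal Y$ a continuously Fréchet differentiable operator. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$. To approximate a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

we use the secant-like methods of [12]. Given $x_{-1},x_0\in\mathcal D$ and $\lambda\in[0,1]$, set

$$y_n=\lambda x_n+(1-\lambda)x_{n-1},\qquad B_n=[y_n,x_n;F],\qquad x_{n+1}=x_n-B_n^{-1}F(x_n). \tag{1.2}$$

The endpoints $\lambda=0$ and $\lambda=1$ are the secant method and Newton's method.

The main theorem of Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán [1, Theorem 2.6] uses the following conditions. Here $c\ge0$ and $\eta,K,M>0$, and $x,y,v$ range over $\mathcal D$. The constant $M$ is called $M_1$ in [1].

- $(\mathcal C_1)$ The bounded linear operators $[x,y;F]$ satisfy $[x,y;F](x-y)=F(x)-F(y)$.
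- $(\mathcal C_2)$ $\|x_0-x_{-1}\|\le c$.
- $(\mathcal C_3)$ $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}([x,y;F]-[v,y;F])\|\le K\|x-v\|$.
- $(\mathcal C_4)$ $\|F'(x_0)^{-1}([x,y;F]-F'(x_0))\|\le M(\|x-x_0\|+\|y-x_0\|)$.
- $(\mathcal C_5)$ $B_0$ is invertible and $\|B_0^{-1}F(x_0)\|\le\eta$.

We call these the $(\mathcal C)$ conditions. One can always take $M\le K$ (Remark 2.3), and we do so. Put

$$L=\frac KM=1+\varepsilon,\qquad h=4M\eta\,\bigl(1+M(1-\lambda)c\bigr).$$

If $\overline U(x_0,1/(2M))\subseteq\mathcal D$ and $h\le1$, then (1.1) has a solution. For $h>1$ it may have none. So $h\le 1$ is the limit for any convergence criterion in these constants, and the question is how nearly it can be reached.

For $K=M$, sharp criteria go back to Kantorovich [13] for Newton's method and to Potra and Pták [14] for the secant method. The center constant alone also suffices when the derivative is frozen at $x_0$; see [8]. For $K>M$, two-constant majorizing sequences were developed in [3, 4] for the endpoint methods and in [1] for the whole family. Further work refines the recurrence relations [9] or measures the Lipschitz constants on a smaller region [2]. For Newton's method there are also criteria without $K$ [7, 10]; the one in [7] reads $h\le6-4\sqrt2$. The sequences of [1] break down unless

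$$h\le 1-\frac{\varepsilon}{16(1+\varepsilon)} \tag{1.3}$$

(Remark 2.3), and we know of no published criterion in these constants with a margin $o(\varepsilon)$.

We go beyond (1.3) by using the geometry of $\mathcal X$. Assume $\overline U(x_0,1/(2M))\subseteq\mathcal D$.

1. Let $\mathcal X=C(S)$, with $S$ compact Hausdorff. This covers $\ell^\infty$, $L^\infty$ and $\mathbb R^m$ with the maximum norm. Under the $(\mathcal C)$ conditions, Theorem 2.2 gives a family of criteria that includes the criterion of [1]. It yields convergence for every $\lambda\in[0,1]$ when
$$h\le1-\exp\bigl(7-\varepsilon^{-1/2}\bigr). \tag{1.4}$$

2. For $0<\lambda<1$ and small $\varepsilon$, the iterates can leave $\mathcal D$ in a maximum-norm space although $h\le1-\exp(-C_\lambda\varepsilon^{-1/2})$ (Theorem 3.1). Thus the exponent in (1.4) has the right order.

3. Let $\mathcal X$ be uniformly convex of power type, and suppose also that

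   $(\mathcal C_6)$ $\quad\|F'(x_0)^{-1}([y,x;F]-[y,v;F])\|\le K\|x-v\|$.

   Then the optimal criterion $h\le1$ suffices whenever $\varepsilon\le\varepsilon_0(\mathcal X)$ (Theorem 2.6).

Condition $(\mathcal C_6)$ coincides with $(\mathcal C_3)$ for symmetric divided differences, such as $\int_0^1F'(y+t(x-y))\,dt$.

Both convergence proofs majorize an auxiliary sequence $\{z_n\}$ and show that $\{x_n\}$ stays close to it, in the spirit of shadowing in dynamical systems. We build $\{z_n\}$ with two classical tools: truncation onto intersections of balls, familiar from hyperconvex spaces [5], and the Newton path [6].

Section 2 contains the convergence theorems. Section 3 contains a numerical comparison and the examples that prove sharpness.

## 2. Semilocal convergence of secant-like methods

Replacing $F$ by $F'(x_0)^{-1}F$ and translating, we assume that $\mathcal Y=\mathcal X$, $x_0=0$ and $F'(0)=I$. Write $[x,y]=[x,y;F]$ and $G(x)=x-F(x)$. By $(\mathcal C_1)$, $(\mathcal C_4)$ and the Banach lemma,

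$$\|G(x)-G(y)\|\le M(\|x\|+\|y\|)\|x-y\|,\qquad \|[x,y]^{-1}\|\le\frac1{1-M(\|x\|+\|y\|)}, \tag{2.1}$$

the latter when the denominator is positive.

If $B=[y,x]$ and $x_+=x-B^{-1}F(x)$, then $F(v)-B(v-x_+)=([v,x]-B)(v-x)$. Hence

$$\|F(v)-B(v-x_+)\|\le K\|v-y\|\,\|v-x\|\qquad(v\in\mathcal D). \tag{2.2}$$

Also $F(x_1)=([x_1,0]-B_0)x_1$, so $(\mathcal C_4)$ gives

$$\|F(x_1)\|\le M\eta\,(\eta+(1-\lambda)c). \tag{2.3}$$

For a scalar sequence $\{s_n\}$ write $\bar s_n=\lambda s_n+(1-\lambda)s_{n-1}$. Choose $K'\in[M,K]$, and put $k_1=M$ and $k_n=K'$ for $n\ge2$. Let

$$t_{-1}=-c,\quad t_0=0,\quad t_1=\eta,\quad \delta_0=\delta_1=0,\quad \omega_n=(t_{n+1}-t_n)(t_{n+1}-\bar t_n).$$

For $n\ge1$ define

$$t_{n+1}=t_n+\frac{k_n\omega_{n-1}}{1-M(t_n+\bar t_n)},\qquad
\delta_{n+1}=\frac{K(t_{n+1}-t_n+\delta_n)(t_{n+1}-\bar t_n+\bar\delta_n)-K'\omega_n}{1-M(t_n+\bar t_n+\delta_n+\bar\delta_n)}. \tag{2.4}$$

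Our convergence criterion is

$$t_n+\delta_n<\frac1{2M}\quad\text{for all }n\ge0,\qquad \delta_n\to0. \tag{2.5}$$

Under (2.5) the denominators are positive, $\delta_n\ge0$, and $t_n$ increases to a limit $t^\star$.

We shall repeatedly use the identity

$$(p-p_+)(q-p_+)=(p+q)(p-p_+)-p^2+p_+^2. \tag{2.6}$$

**Lemma 2.1.** *Let $\varepsilon>0$ and $K'=M$. Then (1.4) implies (2.5).*

*Proof.* Put $\nu=\sqrt{1-h}$, $p_n=1-2Mt_n$, $q_n=\bar p_n$ and $\rho_n=2M\delta_n$. We must show that $\rho_n<p_n$ and $\rho_n\to0$. Since $h>0$, (1.4) forces $\varepsilon<1/49$.

The relation $(p_n+q_n)(p_n-p_{n+1})=p_n^2-\nu^2$ holds for $n=0$ by the definition of $h$. It follows for all $n$ from (2.4) and (2.6). With $w_n=p_n-\nu$, it gives

$$p_{n+1}=\frac{p_nq_n+\nu^2}{p_n+q_n},\qquad w_{n+1}=\frac{w_n\bar w_n}{p_n+q_n}.$$

So $w_n$ is positive and decreasing, and $1/w_{n+1}\ge1/w_n+1/w_{n-1}$. Since $w_0,w_1\le1$, we get

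$$w_n\le\varphi^{1-n},\qquad \varphi=(1+\sqrt5)/2. \tag{2.7}$$

Let

$$d_n=p_n-p_{n+1}=\frac{p_n^2-\nu^2}{p_n+q_n},\qquad g_n=q_n-p_{n+1}=\frac{q_n^2-\nu^2}{p_n+q_n}.$$

The second recurrence in (2.4) becomes

$$\rho_{n+1}=\frac{\varepsilon d_ng_n+L(\rho_ng_n+\bar\rho_nd_n+\rho_n\bar\rho_n)}{p_n+q_n-\rho_n-\bar\rho_n}. \tag{2.8}$$

We have $d_ng_n\le p_nq_n/4$ and $p_ng_n+q_nd_n=p_nq_n-\nu^2$. Consequently, if $\rho_{n-1}\le ap_{n-1}$ and $\rho_n\le ap_n$ with $a\le1/4$, then

$$\frac{\rho_{n+1}}{p_{n+1}}\le\frac{\varepsilon/4+La(1+a)}{1-a}\le a+\frac34\varepsilon+\frac83a^2. \tag{2.9}$$

Set

$$\vartheta=\sqrt{2\varepsilon},\qquad N=\Bigl\lfloor\frac{\pi}{2\vartheta}-\frac12\Bigr\rfloor,\qquad a(s)=\tfrac38\vartheta\tan((s-1)\vartheta).$$

On $[1,N]$ the function $a$ is increasing and convex, and $a'=\frac34\varepsilon+\frac83a^2$. It is at most $1/4$ there, because $\tan x\le1/(\pi/2-x)$. Induction with (2.9) therefore gives $\rho_n\le a(n)p_n\le p_n/4$ for $1\le n\le N$.

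Since $25\varphi^7<e^7$ and $\pi\log\varphi>\sqrt2$, (2.7) and (1.4) yield

$$25w_{N-1}^2\le25\varphi^{7-\pi/\vartheta}\le\nu^2.$$

Thus $E_n=w_n+\rho_n$ is at most $\nu/5+3\nu/10=\nu/2$ for $n=N-1$ and $n=N$.

Finally, inserting $d_n\le w_n$ and $g_n\le\bar w_n$ in (2.8) gives

$$E_{n+1}\le\frac{LE_n\bar E_n}{2\nu-E_n-\bar E_n} \tag{2.10}$$

whenever the denominator is positive. Hence $E_{n+1}\le(L/2)E_n$ for $n\ge N$. As $L<2$, this proves (2.5). ∎

We can now prove the main theorem.

**Theorem 2.2.** *Let $\mathcal X=C(S)$, with $S$ compact Hausdorff. Suppose that the $(\mathcal C)$ conditions hold, that (2.5) holds for some $K'\in[M,K]$, and that $\overline U(x_0,R)\subseteq\mathcal D$, where $R=\sup_n(t_n+\delta_n)\le 1/(2M)$. Then the sequence $\{x_n\}_{n\ge0}$ of (1.2) is well defined, lies in $\overline U(x_0,R)$, and converges to a solution $x^\star\in\overline U(x_0,t^\star)$ of (1.1), with*

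$$\|x_n-x^\star\|\le t^\star-t_n+\delta_n.$$

*There is no other solution in $\mathcal D\cap U(x_0,1/M-t^\star)$. In particular, (1.4) may replace (2.5), with $K'=M$.*

*Proof.* Starting with $z_0=x_0$ and $z_1=x_1$, we construct points $z_n$ such that, for $n\ge1$,

$$\|z_n-z_{n-1}\|\le t_n-t_{n-1},\qquad \|x_n-z_n\|\le\delta_n,\qquad \|F(z_n)\|\le k_n\omega_{n-1}. \tag{2.11}$$

For $n=1$ this follows from $(\mathcal C_5)$ and (2.3). Assume (2.11) up to the index $n$, and put

$$d=t_{n+1}-t_n,\quad \ell=t_n-\bar t_n,\quad D=1-M(t_n+\bar t_n),\quad D'=D-M(\delta_n+\bar\delta_n)>0.$$

Then

$$\|z_n\|\le t_n,\qquad \|F(z_n)\|\le Dd,\qquad \|z_n-y_n\|\le\ell+\bar\delta_n,\qquad \|I-B_n\|\le1-D'.$$

So $x_{n+1}$ is defined. We look for $z_{n+1}$ in

$$Q=\overline U(z_n,d)\cap\overline U(x_{n+1},\delta_{n+1})\subseteq\overline U(0,t_{n+1}).$$

*The set $Q$ is not empty.* By (2.2) with $v=z_n$,

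$$\|z_n-x_{n+1}\|\le\frac{Dd+K(\ell+\bar\delta_n)\delta_n}{D'}=d+\frac{Md(\delta_n+\bar\delta_n)+K(\ell+\bar\delta_n)\delta_n}{D'}.$$

This is at most $d+\delta_{n+1}$, because (2.4) can be written as

$$D'\delta_{n+1}=(K-K')\omega_n+Kd(\delta_n+\bar\delta_n)+K(\ell+\bar\delta_n)\delta_n.$$

*The image $G(Q)$ is close to both balls.* For $v\in Q$, (2.1) gives

$$\|G(v)-z_n\|\le M(t_{n+1}+t_n)d+Dd=d+M\omega_n\le d+K'\omega_n. \tag{2.12}$$

Next write $G(v)-x_{n+1}=(I-B_n)(v-x_{n+1})-\bigl(F(v)-B_n(v-x_{n+1})\bigr)$. By (2.2) and (2.4),

$$\|G(v)-x_{n+1}\|\le(1-D')\delta_{n+1}+K(d+\delta_n)(d+\ell+\bar\delta_n)=\delta_{n+1}+K'\omega_n. \tag{2.13}$$

*Truncation.* The set $Q$ consists of the continuous functions lying between

$$v_-=\max\{z_n-d,\ x_{n+1}-\delta_{n+1}\}\quad\text{and}\quad v_+=\min\{z_n+d,\ x_{n+1}+\delta_{n+1}\}.$$

The map $\Pi w=\max\{v_-,\min\{w,v_+\}\}$ is nonexpansive from $\mathcal X$ onto $Q$. By (2.1), $\Pi\circ G$ is a contraction of $Q$ with constant $2Mt_{n+1}<1$. Let $z_{n+1}$ be its fixed point. Inequalities (2.12) and (2.13) say that

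$$v_--K'\omega_n\le G(z_{n+1})\le v_++K'\omega_n.$$

Therefore

$$\|F(z_{n+1})\|=\|\Pi G(z_{n+1})-G(z_{n+1})\|\le K'\omega_n,$$

and the induction is complete.

By (2.11), $z_n$ converges to a point $x^\star$ with $\|z_n-x^\star\|\le t^\star-t_n$. Since $\omega_n\to0$, we have $F(x^\star)=0$. The assertions about $x_n$ follow from $\|x_n-z_n\|\le\delta_n$. If $F(y^\star)=0$ and $\|y^\star\|<1/M-t^\star$, then $[y^\star,x^\star]$ is invertible by (2.1), so $y^\star=x^\star$. The last assertion is Lemma 2.1. ∎

**Remark 2.3.** (a) The assumption $M\le K$ is no restriction. By $(\mathcal C_1)$,

$$([y+v,y]-[y+v,x])v=([y+v,x]-[y,x])(y-x).$$

Replace $v$ by $sv$, divide by $s$, and let $s\downarrow0$. Then $(\mathcal C_3)$ gives $\|[y,y]-[y,x]\|\le K\|y-x\|$. Taking $y=x_0$ and using $(\mathcal C_3)$ again gives $(\mathcal C_4)$ with the constant $K$.

(b) For $K'=K$ we have $\delta_n\equiv0$, and $\{t_n+c\}$ is the sequence of [1, Lemma 2.2], the tighter of the two sequences used for Theorem 2.6 there. If its denominators are all positive, then (2.5) holds, since $2t_n\le t_{n+1}+\bar t_{n+1}$. So in $C(S)$, Theorem 2.2 contains the convergence statements of [1, Theorem 2.6 and Remark 2.7].

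(c) The choice $K'=K$ cannot get past (1.3). Keep the notation $p_n=1-2Mt_n$, $q_n=\bar p_n$, and define $V_n$ by $(p_n+q_n)(p_n-p_{n+1})=p_n^2+V_n$. By (2.6),

$$V_1=h-1,\qquad V_{n+1}=LV_n+\varepsilon p_{n+1}^2.$$

If $V_2>0$, then $p_n-p_{n+1}\ge V_2/2$ for $n\ge2$ as long as $p_n+q_n>0$, so some denominator is not positive. This happens when $h>1$. When $h\le1$ we have $p_2\ge1/4$, so it happens whenever (1.3) fails.

We turn to uniformly convex spaces. We say that $\mathcal X$ is *uniformly convex of power type* if there are $A>0$ and $r\ge2$ such that

$$\|u-v\|\le A\,(2-\|u+v\|)^{1/r}\qquad\text{whenever }\|u\|,\|v\|\le1. \tag{2.14}$$

Hilbert spaces satisfy (2.14) with $r=2$. The spaces $L^p$, $1<p<\infty$, and their closed subspaces satisfy it with $r=\max\{2,p\}$ [11].

For the next two lemmas assume $(\mathcal C)$, $(\mathcal C_6)$, $h\le1$, $\varepsilon\le1$ and $\overline U(0,1/(2M))\subseteq\mathcal D$. Passing to $2MF(x/(2M))$, we take $M=1/2$ and $K=L/2$. Put $e(x)=1-\|x\|$. When $e(x)+e(y)>0$, (2.1) gives

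$$\|[x,y]^{-1}\|\le\frac2{e(x)+e(y)},\qquad \|x-y\|\le\frac{2\|F(x)-F(y)\|}{e(x)+e(y)}. \tag{2.15}$$

Say that a pair $(w',w)$ has *type* $(p',p,V)$ if $0<p\le p'\le3p$, $\ 0\le V\le p^2/4$, and

$$e(w')\ge p',\qquad\|w-w'\|\le p'-p,\qquad 2\|F(w)\|\le p^2+V.$$

By (2.3) and $h\le1$, the pair $(x_0,x_1)$ has type $(1,1-\eta,0)$, and $\eta\le1/2$. We denote by $w_+$ the point that one step of (1.2) produces from $(w',w)$.

**Lemma 2.4.** *Let $(w',w)$ have type $(p',p,V)$, and put*

$$q=\lambda p+(1-\lambda)p',\qquad p_+=\frac{pq-V}{p+q},\qquad V_+=LV+\varepsilon p_+^2.$$

(a) *We have $p/3\le p_+\le3p/4$. If $V_+\le p_+^2/4$, then $(w,w_+)$ has type $(p,p_+,V_+)$.*

(b) *If $\|x'-w'\|\le ap'$ and $\|x-w\|\le ap$ with $a\le1/4$, then the step from $(x',x)$ is defined, and*

$$\|x_+-w_+\|\le a\exp(\varepsilon+3a+3V/p^2)\,p_+.$$

*Proof.* (a) The bounds on $p_+$ follow from $p\le q\le3p$. By (2.15), $\|w_+-w\|\le(p^2+V)/(p+q)=p-p_+$. By (2.2) and (2.6),

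$$2\|F(w_+)\|\le L(p-p_+)(q-p_+)=L(p_+^2+V)=p_+^2+V_+.$$

(b) Let $B$ and $\widetilde B$ be the divided differences used in the steps from $(x',x)$ and $(w',w)$. Then

$$B(x_+-w_+)=(B-[w,x])(x-w)+(\widetilde B-B)(w_+-w).$$

By $(\mathcal C_3)$, $(\mathcal C_6)$ and (2.15),

$$\|B-[w,x]\|\le\tfrac L2(q-p+aq),\qquad \|\widetilde B-B\|\le\tfrac L2a(p+q),\qquad \|B^{-1}\|\le\frac2{(1-a)(p+q)}.$$

With $\gamma=V/p^2\le1/4$, we obtain

$$\|x_+-w_+\|\le\frac{La((1+a)pq+V)}{(1-a)(p+q)}\le La\,\frac{1+a+\gamma}{(1-a)(1-\gamma)}\,p_+.$$

This implies (b), since $1/(1-s)\le e^{2s}$ on $[0,1/4]$. ∎

**Lemma 2.5.** (a) *For $0<\sigma\le1$ there is a point $z(\sigma)$ with $e(z(\sigma))\ge\sigma$ and $F(z(\sigma))=\sigma^2F(0)$. The curve $z$ is $1$-Lipschitz, and $x^\star=z(0+)$ is the only zero of $F$ in $\overline U(0,1)$. Moreover, $e^\star:=e(x^\star)\ge\sqrt{1-h}$.*

(b) *Assume (2.14). There is $C_0=C_0(A,r)$ with the following property. Let $0<p\le p'\le\min\{1,2p\}$, and suppose that $b=(e^\star/p)^{1/(2r)}\le1/2$. Then every $x$ with $e(x)\ge p$ and $2\|F(x)\|\le p^2$ satisfies $\|x-z(p)\|\le C_0bp$. Furthermore, the pair $(w',w)=(z(p'),z(p))$ has type $(p',p,0)$, and*

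$$\|w_+-z(p_+)\|\le C_0bp_+.$$

*Proof.* (a) We have $\|F(0)\|\le\|B_0\|\eta\le h/2$. By (2.1),

$$\|G(x)+\sigma^2F(0)\|\le\tfrac12\|x\|^2+\tfrac12(1-\sigma^2).$$

So $x\mapsto G(x)+\sigma^2F(0)$ is a contraction of $\overline U(0,1-\sigma)$. Its fixed point is $z(\sigma)$.

By (2.15), $z$ is $1$-Lipschitz, and every zero of $F$ in $\overline U(0,1)$ is within $\sigma$ of $z(\sigma)$. Applying (2.15) to $0$ and $x^\star$ gives $1-e^\star\le h/(1+e^\star)$, which is the last claim.

(b) All $O$-constants below depend only on $A$ and $r$. If $e^\star=0$, run the argument with an arbitrary $b\in(0,1/2]$ and let $b\to0$.

Since $e^\star<1$, we may put $u=x^\star/\|x^\star\|$. Choose a functional $\phi$ of norm one with $\phi(u)=1$. If $e(x)\ge\sigma$ and $2\|F(x)\|\le\sigma^2$, then $\|x^\star-x\|\le\sigma$ by (2.15), while $\phi(x^\star-x)\ge\sigma-e^\star$. Applying (2.14) to $(x^\star-x)/\sigma$ and $u$ gives

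$$x=x^\star-\sigma u+O(b^2p)\qquad\text{if }p/2\le\sigma\le2p. \tag{2.16}$$

This applies in particular to $x=z(\sigma)$, and it proves the first claim. The type of $(w',w)$ follows from (a).

Let $y=\lambda w+(1-\lambda)w'$ and $g=[y,w]^{-1}F(0)$. Put $\sigma=q$ if $q-p\ge bp$, and $\sigma=(1-b)p$ otherwise. In both cases $|\sigma-p|\ge bp$ and $|\sigma-q|\le2bp$, and (2.16) gives

$$\|z(\sigma)-y\|\,\|z(\sigma)-w\|=O(b^2p^2).$$

Hence, by (2.2) and (2.15),

$$p^2g=z(p)-w_+,\qquad \sigma^2g=z(\sigma)-w_++O(b^2p).$$

Eliminating $g$ and using (2.16), we find

$$(\sigma^2-p^2)(x^\star-w_+)=p\sigma(\sigma-p)u+O(b^2p^3).$$

Thus $x^\star-w_+=p_+u+O(bp)$. One more application of (2.16) finishes the proof. ∎

**Theorem 2.6.** *Let $\mathcal X$ satisfy (2.14). There is $\varepsilon_0=\varepsilon_0(A,r)>0$ with the following property. Suppose that $(\mathcal C)$ and $(\mathcal C_6)$ hold with $K\le(1+\varepsilon_0)M$, that $\overline U(x_0,1/(2M))\subseteq\mathcal D$, and that $h\le1$. Then, for any $\lambda\in[0,1]$, the sequence $\{x_n\}_{n\ge0}$ of (1.2) is well defined, lies in $U(x_0,1/(2M))$, and converges to the only solution $x^\star$ of (1.1) in the closure of this ball. Moreover,*

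$$\|x^\star-x_0\|\le\frac{1-\sqrt{1-h}}{2M}.$$

*Proof.* We use the normalization above. Existence, uniqueness and location of $x^\star$ are given by Lemma 2.5(a).

*Constants.* Put $\mu=(3/2)^{1/(2r)}$ and $C_1=C_0/(\mu-\sqrt\mu)\ge C_0$. For $0<s\le4^{-r}$, let $a=C_1s^{1/(2r)}$, and let $N_s$ be the least integer with $(3/4)^{N_s}\le s/40$. Since $N_s=O(\log(1/s))$, we can fix $s$ so that

$$a\le\tfrac18,\qquad \exp(4a)\le\sqrt\mu,\qquad 12aN_s\le\log2.$$

Then choose $\varepsilon_0\in(0,a]$ with

$$2N_s\varepsilon_0\,(1+3\cdot10^5s^{-2})\le\log2. \tag{2.17}$$

*First stage.* Let $p_0=1$, $p_1=1-\eta$ and $p_{n+1}=p_n\bar p_n/(p_n+\bar p_n)$. Then $1/2\le p_{n+1}/p_n\le2/3$ for $n\ge1$. Put $z_n=z(p_n)$ and $b_n=(e^\star/p_n)^{1/(2r)}$, so that $b_{n+1}\ge\mu b_n$ for $n\ge1$. We claim that

$$\|x_n-z_n\|\le C_1b_np_n\le ap_n\qquad\text{as long as }e^\star\le sp_n. \tag{2.18}$$

For $n=0$ we have $x_0=z_0$, and for $n=1$ the claim follows from Lemma 2.5(b). The inductive step follows from Lemmas 2.4(b) and 2.5(b):

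$$\|x_{n+1}-z_{n+1}\|\le(\sqrt\mu\,C_1+C_0)b_np_{n+1}\le C_1b_{n+1}p_{n+1}.$$

If $e^\star=0$, then $x_n=z_n\to x^\star$ and we are done. Assume from now on that $e^\star>0$.

*Second stage.* If $e^\star>sp_1$, set $m=1$ and $(w_{-1},w_0)=(x_0,x_1)$. Otherwise let $m$ be the last index with $e^\star\le sp_m$, and set $(w_{-1},w_0)=(z_{m-1},z_m)$. In both cases the pair has type $(P_{-1},P_0,0)=(p_{m-1},p_m,0)$, and

$$e^\star/2\le P_0\le2e^\star/s,\qquad \|x_{m+k}-w_k\|\le aP_k\quad(k=-1,0).$$

Run (1.2) from this pair to get points $w_k$. Define $P_k$ and $V_k$ by the formulas of Lemma 2.4, up to the first index $N$ with $P_N\le e^\star/20$.

While that lemma applies, we have $k\le N_s$, $P_k\ge e^\star/60$, and

$$V_k\le L^k\varepsilon\sum_{j=1}^kP_j^2\le16\varepsilon(e^\star/s)^2\le10^5\varepsilon s^{-2}P_k^2\le P_k^2/4$$

by (2.17). So by induction it applies at every step up to $N$.

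Now use Lemma 2.4(b) at each of these steps. As long as the relative deviation is at most $2a$, the exponents in that lemma have sum at most

$$N_s(\varepsilon+6a+3\cdot10^5\varepsilon s^{-2})\le\log2.$$

Hence, again by induction, $\|x_{m+k}-w_k\|\le2aP_k\le P_k/4$ for $k\le N$. Also $\|w_k-x^\star\|\le5P_k/4$ by (2.15). Since $P_{N-1}\le3e^\star/20$, both $x_{m+N-1}$ and $x_{m+N}$ lie in $\overline U(x^\star,e^\star/4)$.

*Last stage.* If $x_{n-1}$ and $x_n$ lie in this ball, then (2.2) with $v=x^\star$ and (2.15) give

$$\|x_{n+1}-x^\star\|\le\frac{2L}{3e^\star}\|y_n-x^\star\|\,\|x_n-x^\star\|\le\tfrac13\|x_n-x^\star\|.$$

Therefore $x_n\to x^\star$. In each stage the estimates give $e(x_n)>0$. ∎

## 3. Numerical and extremal examples

The first example compares Theorem 2.2 with [1] when $K/M$ is not close to one. The second shows that $h\le1$ cannot be weakened in Theorem 2.6. The third proves the following converse to (1.4).

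**Theorem 3.1.** *For each $\lambda\in(0,1)$ there is $C_\lambda>0$ with the following property. For every $\varepsilon\in(0,1/100]$ there is an equation in some $\mathbb R^m$, with the maximum norm, that satisfies the $(\mathcal C)$ conditions with $K=(1+\varepsilon)M$,*

$$\overline U(x_0,1/(2M))\subseteq\mathcal D\qquad\text{and}\qquad h\le1-\exp(-C_\lambda\varepsilon^{-1/2}),$$

*and for which (1.2) breaks down because an iterate lies outside $\mathcal D$.*

### 3.1. Example 1

Take any problem in $C(S)$ with $\lambda=1/2$, $c=0$, $M=1/2$, $K=1$, $\eta=0.48$ and $\overline U(x_0,1)\subseteq\mathcal D$. Then $h=0.96$.

Criterion (2.5) of [1] requires $h<0.62$ here. Moreover, in Remark 2.3(c) we get $V_2=-0.08+0.34^2>0$. So no criterion based on the majorizing sequences for [1, Theorem 2.6] applies.

With $K'=M$, (2.4) gives the following rounded values.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 |
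|---|---|---|---|---|---|---|
| $t_n$ | 0.480 | 0.660 | 0.758 | 0.793 | 0.800 | 0.800 |
| $\delta_n$ | 0 | 0.059 | 0.073 | 0.075 | 0.056 | 0.028 |

In the notation of Lemma 2.1, $\nu=0.2$ and $E_5,E_6<0.06$. Inequality (2.10), whose derivation does not use (1.4), gives $E_{n+1}\le\frac37E_n$ for $n\ge6$. Hence our criterion (2.5) holds, and Theorem 2.2 guarantees convergence.

### 3.2. Example 2

This is the classical quadratic example. In any $\mathcal X\ne\{0\}$, choose a unit vector $u$ and a functional $\phi$ of norm one with $\phi(u)=1$. Given $M,c,\eta,\lambda$, put $x_0=0$, $x_{-1}=-cu$ and

$$F(x)=x-\Bigl(\frac h{4M}+M\phi(x)^2\Bigr)u,\qquad [x,y]v=v-M\phi(x+y)\phi(v)u.$$

Conditions $(\mathcal C)$ and $(\mathcal C_6)$ hold on $\mathcal X$ for every $K\ge M$. A zero of $F$ has the form $tu$ with $Mt^2-t+h/(4M)=0$. For $h>1$ there is none.

### 3.3. Example 3: proof of Theorem 3.1

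We make the relative gap between two coordinates grow by a multiple of $\max\{\varepsilon,a^2\}$ at each step, where $a$ is its current value. This imitates (2.9).

Take $M=1/2$, $c=0$ and $x_{-1}=x_0=0$. Below, $C$ denotes constants that depend only on $\lambda$, and $\tau>0$ is chosen sufficiently small in terms of $\lambda$ and these constants.

*Step 1: scalar sequences.* Let $a_0=a_1=0$ and

$$a_{n+1}=a_n+\tau\max\{\varepsilon,a_n^2\}\qquad(n\ge1).$$

Let $N$ be the last index with $a_N\le\sqrt\varepsilon$, and $J$ the last index with $a_J\le1$. For $N<n\le J$ we have $1/a_n-1/a_{n+1}\ge\tau/2$. Hence

$$1/\tau\le N<J\le4/(\tau\sqrt\varepsilon).$$

Put $\nu^2=\tau\varepsilon4^{-J}$, $p_0=1$ and $p_1=(1+\nu^2)/2$. Once $p_0,\dots,p_n$ are known, where $1\le n\le J$, write

$$q_n=\bar p_n,\qquad l_n=a_np_n,\qquad \alpha_n=\bar l_n/q_n\in[a_{n-1},a_n],\qquad \pi_{n+1}=\frac{p_nq_n+\nu^2}{p_n+q_n}.$$

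Let $\beta(a,a')=(1-a)(1-a')-aa'/4$ and $\beta_n=\beta(a_n,\alpha_n)$, and define

$$\begin{aligned}\Delta_n&=\beta_n-\frac{p_n\beta(a_n,a_{n+1})+q_n\beta(\alpha_n,a_{n+1})}{p_n+q_n}\\&=\frac{p_n(1-\frac34a_n)(a_{n+1}-\alpha_n)+q_n(1-\frac34\alpha_n)(a_{n+1}-a_n)}{p_n+q_n}.\end{aligned}$$

Thus $0<\Delta_n\le2\tau\max\{\varepsilon,a_n^2\}$. We choose $p_{n+1}$ and $H_n$ to satisfy

$$(p_n+q_n)\,p_{n+1}\,(\beta_n-\Delta_n)=p_nq_n\beta_n+\nu^2+2H_n. \tag{3.1}$$

For $n\le N$, where $3/4\le\beta_n\le1$, take $H_n=0$ and solve for $p_{n+1}$. For $n>N$, take $p_{n+1}=\pi_{n+1}$ and solve for $H_n$.

We claim that $1/2\le p_{n+1}/p_n\le7/10$ for $0\le n\le J$. This is clear for $n=0$. If it holds for all indices below $n$, then $p_n\le q_n\le2p_n$ and $\nu^2\le\tau\varepsilon p_n^2$. So (3.1) gives

$$0\le p_{n+1}-\pi_{n+1}\le C\tau\varepsilon p_n\quad(n\le N),\qquad |H_n|\le C\tau l_n^2\quad(n>N). \tag{3.2}$$

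Since $1/2\le\pi_{n+1}/p_n\le2/3+\tau$, the claim follows for the index $n$.

*Step 2: an auxiliary function.* For $N<n\le J+1$ we have $1\le a_n/a_{n-1}\le1+\tau$, so $1/2\le l_n/l_{n-1}\le3/4$. Thus $\bar l_n$ is at distance at least $l_n/C$ from both ends of $(l_n,l_{n-1})$. Here we use $0<\lambda<1$.

For each $N<n\le J$, place a rescaled smooth bump inside this interval, with value

$$H_n\,\frac{\bar l_n-l_n}{l_{n+1}-l_n}$$

at $\bar l_n$. Let $\psi$ be the sum of these bumps. Their supports are disjoint, so by (3.2) we can arrange $|\psi''|\le C\tau\le1/4$.

For $n\le N$, the points $l_n$ and $\bar l_n$ lie outside $(l_J,l_N)$. Indeed, $l_0=l_1=\bar l_1=0$, and $l_n=(n-1)\tau\varepsilon p_n$ decreases for $4\le n\le N$. The numbers $l_2,\bar l_2,l_3$ are at least $\lambda\tau\varepsilon/4\ge N(0.7)^N\tau\varepsilon\ge l_N$. Consequently

$$\psi(l_n)+\psi[\bar l_n,l_n]\,(l_{n+1}-l_n)=H_n\qquad(1\le n\le J), \tag{3.3}$$

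where the bracket is the scalar divided difference. Put $\Psi(l)=\frac18\max\{l,0\}^2+\psi(l)$. Then $0\le\Psi''\le1/2$ away from $0$.

*Step 3: the operator.* Use coordinates $x^0,\dots,x^{N+1}$ on $\mathbb R^{N+2}$, with coordinate functionals $\phi_0,\dots,\phi_{N+1}$. Let $f(t)=\frac12(\nu^2-(1-t)^2)$, and define

$$\begin{aligned}F^0(x)&=f(x^0)+\Psi(x^0-x^{N+1}),\\ F^j(x)&=f(x^j)+\tfrac12\max\{x^j-1+p_{j-1},0\}^2\qquad(1\le j\le N),\\ F^{N+1}(x)&=f(x^{N+1}).\end{aligned}$$

Then $F'(0)=I$, and $F'$ is $1$-Lipschitz. For row $0$, this follows from

$$|v-k(v-v')|+k|v-v'|\le\max\{|v|,|v'|\}\qquad(0\le k\le1/2),$$

which it suffices to check at $v,v'=\pm1$. So the divided difference $\int_0^1F'(x+t(y-x))\,dt$ satisfies $(\mathcal C_3)$ and $(\mathcal C_4)$ with both constants equal to $1/2$. Also $\eta=(1-\nu^2)/2$, so $h=1-\nu^2$.

On $[1-p_{j-1},\infty)$ the function $F^j$, $1\le j\le N$, is affine, and it vanishes at

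$$\zeta_j=1-\frac{p_{j-1}^2+\nu^2}{2p_{j-1}}.$$

The intended orbit, for $0\le n\le J+1$, is

$$x_n^0=1-(1-a_n)p_n,\qquad x_n^j=\begin{cases}\zeta_j,&1\le j<\min\{n,N+1\},\\ 1-p_n,&\text{for the other }j\ge1.\end{cases} \tag{3.4}$$

*Step 4: the divided difference.* We modify the integral divided difference $[y,x]$ only when $x$ is one of the distinct points $x_1,\dots,x_N$ of (3.4). Fix $x=x_n$. Put $\ell=q_n-p_n\ge p_n/C$ and

$$\gamma(y)=\gamma_n\max\{0,\,1-2\|y-y_n\|/\ell\},$$

where $\gamma_n\in[0,\varepsilon/16]$ is chosen in Step 5. To each row $j>n$ of $I-[y,x]$ add the functional

$$\gamma(y)\,\bigl((x^j-y^j)\phi_n-(x^n-y^n)\phi_j\bigr).$$

This functional annihilates $x-y$, so $(\mathcal C_1)$ is preserved. Its Lipschitz constant in $y$ is at most $8\gamma_n\le\varepsilon/2$, so $(\mathcal C_3)$ holds with $K=(1+\varepsilon)/2$.

To check $(\mathcal C_4)$, let $\gamma(y)>0$. Then $x^j-y^j$ and $x^n-y^n$ lie in $[\ell/2,3\ell/2]$, and $x^j=x^n\ge\ell$. The original row is $\frac12(x^j+y^j)\phi_j$, and the modified row has nonnegative entries. Its norm is therefore

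$$\tfrac12x^j+\bigl(\tfrac12-\gamma(y)\bigr)y^j+\gamma(y)y^n\le\tfrac12(\|x\|+\|y\|).$$

So $(\mathcal C_4)$ still holds with $M=1/2$.

*Step 5: the orbit.* We have $B_0=I$, which gives the point $x_1$ of (3.4). For $1\le n\le J$ we have $\|x_n\|\le1$ and $\|y_n\|<1$, so $B_n$ is invertible. It remains to check $F(x_n)+B_n(x_{n+1}-x_n)=0$ row by row.

In row $0$, twice the left-hand side equals

$$\nu^2+p_nq_n\beta_n-p_{n+1}\bigl(p_n\beta(a_n,a_{n+1})+q_n\beta(\alpha_n,a_{n+1})\bigr)+2H_n$$

by (3.3). This vanishes by (3.1).

A coordinate that has reached $\zeta_j$ stays there, since its row is diagonal and its residual is zero. For $n>N$, the last coordinate moves to $1-\pi_{n+1}=1-p_{n+1}$.

For $n\le N$, coordinate $n$ moves to $\zeta_n$, because $F^n$ is affine on the relevant interval. Each row $j>n$ of $B_n$ equals

$$\bigl(\tfrac12(p_n+q_n)+\gamma_n\ell\bigr)\phi_j-\gamma_n\ell\,\phi_n.$$

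So coordinate $j$ moves to

$$(1-\theta)(1-\pi_{n+1})+\theta\zeta_n,\qquad \theta=\frac{2\gamma_n\ell}{p_n+q_n+2\gamma_n\ell}.$$

Moreover,

$$1-\pi_{n+1}-\zeta_n\ge\frac{p_{n-1}-p_n}4-\tau p_n\ge\frac{p_n}{10}.$$

By (3.2), we can therefore choose $\gamma_n\in[0,C\tau\varepsilon]\subseteq[0,\varepsilon/16]$ so that the new value is $1-p_{n+1}$. Hence (3.4) is the orbit of (1.2).

Since $a_{J+1}>1$, we have $x_{J+1}^0>1$. The open half-space $\mathcal D=\{x:x^0<x^0_{J+1}\}$ contains $\overline U(0,1)$ but not $x_{J+1}$. Finally,

$$1-h=\tau\varepsilon4^{-J}\ge\exp(-C_\lambda\varepsilon^{-1/2})$$

for a suitable $C_\lambda$. ∎

## 4. Conclusion

Let $H_\lambda(\varepsilon)$ be the supremum of the numbers $H$ such that $h\le H$ guarantees convergence of (1.2) in every space $C(S)$, under the $(\mathcal C)$ conditions with $K=(1+\varepsilon)M$ and $\overline U(x_0,1/(2M))\subseteq\mathcal D$. For $0<\lambda<1$ and $0<\varepsilon\le1/100$, Theorems 2.2 and 3.1 give

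$$\exp\bigl(-C_\lambda\varepsilon^{-1/2}\bigr)\le1-H_\lambda(\varepsilon)\le\exp\bigl(7-\varepsilon^{-1/2}\bigr).$$

The majorizing sequences of [1] leave a margin proportional to $\varepsilon$. In uniformly convex spaces of power type, under $(\mathcal C_6)$, the margin is zero for $\varepsilon\le\varepsilon_0$.

The upper bound also holds for $\lambda=0$ and $\lambda=1$, but we have not proved it sharp there. The value of $\varepsilon_0$ supplied by our proof is very small. Both convergence theorems use the geometry of the norm, and we do not know whether an exponentially small margin suffices in every Banach space.

## References

1. I. K. Argyros, J. A. Ezquerro, M. A. Hernández-Verón, S. Hilout and Á. A. Magreñán, Enlarging the convergence domain of secant-like methods for equations, *Taiwanese J. Math.*, **19** (2015), 629–652.
2. I. K. Argyros and S. George, Extending the solvability of equations using secant-type methods in Banach space, *J. Numer. Anal. Approx. Theory*, **50** (2021), doi:10.33993/jnaat502-1134.
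3. I. K. Argyros and S. Hilout, Weaker conditions for the convergence of Newton's method, *J. Complexity*, **28** (2012), 364–387.
4. I. K. Argyros and S. Hilout, Weaker convergence conditions for the secant method, *Appl. Math.*, **59** (2014), 265–284.
5. N. Aronszajn and P. Panitchpakdi, Extension of uniformly continuous transformations and hyperconvex metric spaces, *Pacific J. Math.*, **6** (1956), 405–439.
6. P. Deuflhard, *Newton Methods for Nonlinear Problems*, Springer, Berlin, 2004.
7. A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543, 2015.
8. A. Dubin, Generalized Kantorovich-type theorem for the fixed slope iterations, arXiv:1503.06543, 2015.
9. J. A. Ezquerro, M. A. Hernández-Verón and A. I. Velasco, An analysis of the semilocal convergence for secant-like methods, *Appl. Math. Comput.*, **266** (2015), 883–892.
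10. J. M. Gutiérrez, Á. A. Magreñán and N. Romero, On the semilocal convergence of Newton–Kantorovich method under center-Lipschitz conditions, *Appl. Math. Comput.*, **221** (2013), 79–88.
11. O. Hanner, On the uniform convexity of $L^p$ and $l^p$, *Ark. Mat.*, **3** (1956), 239–244.
12. M. A. Hernández, M. J. Rubio and J. A. Ezquerro, Secant-like methods for solving nonlinear integral equations of the Hammerstein type, *J. Comput. Appl. Math.*, **115** (2000), 245–254.
13. L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford, 1982.
14. F. A. Potra and V. Pták, *Nondiscrete Induction and Iterative Processes*, Pitman, 1984.
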